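# A Frobenius obstruction to robust integral action of port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral action can be added to a port-Hamiltonian system with unknown damping if the actuated block of the damping matrix has a known bound. We ask which other partial bounds would do. The plants considered have a nondegenerate energy minimum and a detectable linearisation. The controllers are smooth, time-invariant and of any order. They must stabilise the nominal plant exponentially and reject constant matched disturbances on a neighbourhood that does not depend on the damping. We give a Lie bracket condition that is necessary for such a controller to exist and, under a regularity assumption, sufficient. It determines the least number of directions in which the damping must be bounded. It also shows that the known result is fragile: whenever some bound is needed, a bound in all but three of the state directions is not enough if those three are generic.

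## 1. Introduction

Energy shaping methods such as IDA-PBC produce a port-Hamiltonian (pH) closed loop whose energy is minimised at the desired equilibrium (Ortega and García-Canseco, 2004). A constant disturbance shifts this equilibrium, and integral action is used to restore it. Integrating the passive output preserves the pH form, but it fails for mechanical systems (Romero et al., 2013). The more general schemes of Donaire and Junco (2009), Ortega and Romero (2012) and Ferguson et al. (2017) use the damping matrix, which is rarely known.

Ferguson et al. (2018) showed that much less information is enough. Their controller needs a bound on the $m\times m$ actuated block of the damping matrix, and the remaining damping may be arbitrarily large and state dependent. It is natural to ask whether the bound can be dropped, whether a smaller block would do, and whether the bounded directions may vary with the state. The last question arises as soon as the input matrix is not constant.

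We address these questions locally, for plants with a nondegenerate energy minimum and a detectable linearisation. All smooth time-invariant controllers that stabilise the nominal plant exponentially are allowed, and the region of convergence must be independent of the damping. Let $n$ be the number of states, and let $\nu$ be the number of independent constant inputs that the linearised plant can balance with zero passive output. For mechanical systems, $\nu=m$. The results are as follows.

- A condition on the Lie brackets of the unbounded damping directions is necessary. If it fails, every such controller has a spurious equilibrium or periodic orbit arbitrarily near the target, for some permitted damping (Proposition 4).
- Under a regularity assumption the condition is sufficient, and the closed loop can be made pH (Proposition 6).
- The least number of directions in which the damping must be bounded is exactly $\nu$ (Corollary 7).
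- If $\nu\geq1$ and the directions are generic, then $n-1$ bounded directions suffice and $n-3$ do not, however small the positive bound (Corollary 8).

The obstruction arises because large damping can move the state rapidly around loops on an energy surface while dissipating very little. The net displacement of these loops can cancel a constant force in a direction where the damping was supposed to be small.

**Notation.** All functions are smooth. $D\phi$ is the Jacobian of $\phi$, and $\nabla H=(DH)^\top$. For vector fields, $[X,Y]=(DY)X-(DX)Y$, and $\exp(\tau X)$ is the time-$\tau$ flow of $X$. The values of $J$, $G$ and $L$ at the origin are written $J_0$, $G_0$ and $L_0$.

## 2. Problem formulation

On a ball about the target $x=0$ in $\mathbb R^n$, consider the system

$$
\dot x=[J(x)-R(x)]\nabla H+G(x)(u-d),\qquad y=G^\top\nabla H, \tag{1}
$$

where $u,y\in\mathbb R^m$ and $d\in\mathbb R^m$ is an unknown constant. The functions $J$, $G$ and $H$ are known, and $R=R^\top\geq0$ is unknown. We only require $J+J^\top\leq0$, so any known damping can be included in $J$.

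**Assumption 1.** $H(0)=0$, $\nabla H(0)=0$ and $Q=\nabla^2H(0)>0$. The matrix $G_0$ has rank $m$, and the pair $(G_0^\top Q,J_0Q)$ is detectable.

This assumption is in force throughout. Prior knowledge of the damping is described by a number $\rho>0$ and a matrix $L(x)\in\mathbb R^{r\times n}$ of rank $r$, where $0\leq r<n$. The class $\mathcal R(L,\rho)$ consists of all $R=R^\top\geq0$ with

$$
L(x)R(x)L^\top(x)\leq\rho I_r\quad\text{for all }x. \tag{2}
$$

The damping is thus bounded in $r$ directions and unrestricted along $\mathcal K(x)=\ker L(x)$, which has dimension $s=n-r$. When $r=0$, no bound is known.

**Problem statement:** Find a controller of some order $\ell$,

$$
\dot x_c=F(x,x_c),\qquad u=k(x,x_c),\qquad x_c\in\mathbb R^\ell, \tag{3}
$$

such that:

- **(P1)** for $R=0$ and $d=0$, the origin is an equilibrium of the closed loop and its Jacobian is Hurwitz;
- **(P2)** there is a neighbourhood $U$ of the origin such that $x(t)\to0$ for all $(x(0),x_c(0),d)\in U$ and all $R\in\mathcal R(L,\rho)$.

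The closed loop is not required to be pH or to have a common Lyapunov function. The controllers that we construct have both properties.

## 3. Previous work

Ferguson et al. (2018) take $J$ skew-symmetric, $x=(x_a,x_u)$ and $G=[I_m\ \ 0]^\top$. With positive definite gains, their controller is

$$
\begin{aligned}
u&=-(J_{aa}+D_{c_1}+D_{c_2}+D_{c_3})y-(D_{c_1}+D_{c_3})K_i(x_a-x_c),\\
\dot x_c&=-(D_{c_2}+D_{c_3})y+J_{au}\nabla_{x_u}H .
\end{aligned}
$$

The closed loop is pH, with a Hamiltonian independent of $R$, whenever $R_{aa}(x)<3D_{c_3}$. This is the case $L=[I_m\ \ 0]$ of (2). Ferguson et al. (2017) had earlier removed the dependence on $R$ when $R_{aa}$ is constant and positive definite and $R_{au}=0$.

Among later results, Vanspranghe et al. (2025) treat integral control of the passive output under a steady-state condition that typically fails for mechanical systems. Harandi (2026) allows a state-dependent input matrix and dynamic disturbances, but the estimator with damping injection in that work uses the plant's damping matrix. On the negative side, Bin et al. (2020) give regulation problems for which no smooth finite-dimensional regulator is robust to unstructured $C^0$ perturbations. Our setting is different: the disturbance is constant, and the uncertainty is dissipative and leaves the required steady-state input unchanged. We know of no earlier necessary condition on the matrix $L$.

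Several classical ideas are used below. Fast motions approximate Lie brackets, as in Haynes and Hermes (1970) and Sussmann and Liu (1991). The genericity argument follows Lobry (1972), and one case of sufficiency rests on the singular Frobenius theorem of Malgrange (1977). Our controller is a form of composite adaptation (Slotine and Li, 1989).

## 4. Main result

The criterion compares two subspaces of $\mathbb R^n$. The first is

$$
\mathcal V=\operatorname{im}G_0\cap J_0\ker G_0^\top,\qquad \nu=\dim\mathcal V .
$$

It consists of the input forces that the linearised plant can balance at rest with $y=0$.

To define the second, choose a frame $X_1,\dots,X_s$ of $\mathcal K$ with $X_i(0)^\top QX_j(0)=\delta_{ij}$, and put

$$
h_i=\nabla H^\top X_i,\qquad \Sigma=\{h_1=\dots=h_s=0\}.
$$

The differentials $dh_i(0)$ are independent, so $\Sigma$ is nowhere dense near the origin.

Call a vector field $E$ *lossless* if $LE=0$ and $\nabla H^\top E=0$. The compactly supported lossless fields generate a Lie algebra, whose set of values at $x$ is denoted by $\mathcal L(x)$. Its elements are tangent to the level sets of $H$. It is closed under multiplication by functions, because $a[E,B]=[aE,B]+(Ba)E$. Define

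$$
\begin{aligned}
\mathcal K_\infty&=\{\xi:\ \operatorname{dist}(\xi,\mathcal K(x)+\mathcal L(x))\to0\text{ as }x\to0,\ x\notin\Sigma\},\\
\mathcal K^\star&=\mathcal K_\infty+\operatorname{span}\{[X_i,X_j](0)\}.
\end{aligned}
$$

Both are subspaces containing $\mathcal K(0)$, and neither depends on the frame. The criterion is

$$
\mathcal V\cap\mathcal K^\star=\{0\}. \tag{4}
$$

We begin with a controller. It needs a function of the state whose rate of change is affected by the unbounded damping only through the dissipated power.

**Proposition 2.** Suppose that, near the origin, a vector-valued function $\phi$ satisfies

$$
\phi(0)=0,\qquad D\phi=A(x)L+b(x)\nabla H^\top,\qquad \mathcal V\cap\ker D\phi(0)=\{0\} \tag{5}
$$

for some $A$ and $b$. Let $\Gamma=(D\phi)G$. For small $\gamma>0$, the controller

$$
\begin{aligned}
u&=x_{c_1}-y,\\
\dot x_{c_1}&=-y-\gamma\Gamma^\top(\phi-x_{c_2}),\\
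\dot x_{c_2}&=D\phi\,(J\nabla H-Gy)+\phi-x_{c_2}
\end{aligned} \tag{6}
$$

satisfies (P1) and (P2). Near its equilibrium, the closed loop is pH with a Hamiltonian independent of $R$. If $\nu=0$, then $\phi$ and $x_{c_2}$ can be omitted.

*Proof.* Set $e=x_{c_1}-d$, $z=\phi-x_{c_2}$ and $W=H+\frac12|e|^2+\frac\gamma2|z|^2$. Substitution gives

$$
\begin{bmatrix}\dot x\\ \dot e\\ \dot z\end{bmatrix}
=\begin{bmatrix}
J-R-GG^\top&G&0\\
-G^\top&0&-\Gamma^\top\\
-(D\phi)R&\Gamma&-\gamma^{-1}I
\end{bmatrix}\nabla W. \tag{7}
$$

Let $\Pi=\nabla H^\top R\nabla H$. By (2), $|LR\nabla H|^2\leq\rho\Pi$. If $\|A\|\leq a$ near the origin, then (5) yields

$$
\dot W\leq-\Pi-|y|^2-\gamma|z|^2+\gamma|z|\left(a\sqrt{\rho\Pi}+|b|\Pi\right).
$$

Choose $\gamma$ with $\gamma a^2\rho\leq\frac12$, and restrict attention to a small sublevel set of $W$ on which $\gamma|z||b|\leq\frac14$. On this set, which does not depend on $R$, Young's inequality gives

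$$
\dot W\leq-\tfrac12\Pi-|y|^2-\tfrac\gamma2|z|^2. \tag{8}
$$

To verify (P1), linearise (7) with $R=0$. The quadratic part of $W$ satisfies (8) along the linearisation. An eigenvector whose eigenvalue $\lambda$ has $\operatorname{Re}\lambda\geq0$ therefore has $G_0^\top Qx=0$ and $z=0$. It follows that

$$
\lambda e=0,\qquad D\phi(0)G_0e=0,\qquad \lambda x=J_0Qx+G_0e .
$$

If $\lambda\neq0$, then $e=0$. If $\lambda=0$, then $G_0e\in\mathcal V\cap\ker D\phi(0)$, and again $e=0$. Detectability now gives $x=0$, so there is no such eigenvector.

To verify (P2), shrink the sublevel set until it lies in the region of attraction for $R=0$. For any $R\in\mathcal R(L,\rho)$ it is forward invariant. On any $\omega$-limit set within it, $W$ is constant, so $\Pi=0$ and hence $R\nabla H=0$. Motions in the limit set therefore solve (7) with $R=0$ and converge to the origin. The constant value of $W$ is thus zero. ∎

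The order can be reduced to $m$ when $\Gamma(0)$ is invertible. Normalise $\phi$ so that $\Gamma(0)=I$, and take

$$
u=x_c-\gamma\phi-y,\qquad \dot x_c=-y+\gamma D\phi\,(J\nabla H-Gy).
$$

Then $e=x_c-\gamma\phi-d$ obeys $\dot e=-y-\gamma\Gamma e+\gamma(D\phi)R\nabla H$, and the same estimates apply to $W=H+\frac12|e|^2$. For $\phi=x_a$ this is essentially the design of Section 3.

We now turn to necessity. It is convenient to magnify the origin by replacing $(x,x_c,u,d)$ with $\epsilon(x,x_c,u,d)$. The closed loop keeps its form and the value of $\rho$. Its data become

$$
H_\epsilon(x)=\epsilon^{-2}H(\epsilon x),\qquad (F_\epsilon,k_\epsilon)(x,x_c)=\epsilon^{-1}(F,k)(\epsilon x,\epsilon x_c),
$$

with $J$, $R$, $G$, $L$ and $X_i$ evaluated at $\epsilon x$, and $h_i^\epsilon(x)=\epsilon^{-1}h_i(\epsilon x)$. Under (P1) these data extend smoothly to $\epsilon=0$, where $H_0=\frac12x^\top Qx$ and the $h_i^0$ are linear.

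An *$\epsilon$-jump* is a finite composition of flows of compactly supported lossless fields of the scaled plant. Such a map preserves $H_\epsilon$. The next lemma shows that, as $\epsilon\to0$, jumps produce every direction of $\mathcal K^\star$ modulo $\mathcal K(0)$.

**Lemma 3.** Let $s\geq2$, and let $\Omega$ be the set where $(h_i^0,h_j^0)\neq(0,0)$ for all $i<j$. For each $\xi\in\mathcal K^\star$ there are finitely many vector fields $B_\alpha$ and functions $c_\alpha$ on $\Omega$ such that:

1. $x^\top QB_\alpha(x)=0$ and $L_0\big(\xi-\sum_\alpha c_\alpha(x)B_\alpha(x)\big)=0$;
2. for each compact $C\subset\Omega$ and each sufficiently small $|\tau|$, the map $\exp(\tau B_\alpha)$ is the uniform limit on $C$ of $\epsilon$-jumps as $\epsilon\to0$.

*Proof.* The vectors $\xi$ with this property form a subspace, so it suffices to treat the two kinds of generator of $\mathcal K^\star$.

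First let $\xi\in\mathcal K_\infty$. Put

$$
Y_\epsilon=|h^\epsilon|^{-2}\sum_ih_i^\epsilon X_i(\epsilon x),\qquad B=\xi-(x^\top Q\xi)Y_0,\qquad c=1 .
$$

Since $\nabla H_\epsilon^\top Y_\epsilon=1$ and $L_0Y_0=0$, claim 1 holds.

On a compact neighbourhood of $C$ in $\Omega$, we have $\epsilon x\notin\Sigma$ for small $\epsilon$. We can therefore choose vectors $\xi_\epsilon(x)\in\mathcal K(\epsilon x)+\mathcal L(\epsilon x)$ that tend uniformly to $\xi$. The vectors $\xi_\epsilon-(\nabla H_\epsilon^\top\xi_\epsilon)Y_\epsilon$ lie in $\mathcal L(\epsilon x)$ and tend uniformly to $B(x)$. A partition of unity then gives fields $B^\epsilon$, in the Lie algebra of the scaled plant, that tend uniformly to $B$ on this neighbourhood.

By Gronwall's inequality, $\exp(\tau B^\epsilon)\to\exp(\tau B)$ uniformly on $C$. By the product and commutator formulas for flows, each $\exp(\tau B^\epsilon)$ is a uniform limit of $\epsilon$-jumps. This proves claim 2.

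Now let $\xi=[X_i,X_j](0)$, and consider the lossless field

$$
E_\epsilon=h_i^\epsilon X_j(\epsilon x)-h_j^\epsilon X_i(\epsilon x),
$$

cut off outside a large ball. Along $E_0$ we have $\dot h_i^0=-h_j^0$ and $\dot h_j^0=h_i^0$. Its orbits are $2\pi$-periodic and have the form $x(t)=\text{const}+h_i^0(t)X_i(0)+h_j^0(t)X_j(0)$. Hence, uniformly on compact sets,

$$
\exp(2\pi E_\epsilon)(x)=x+\epsilon B(x)+O(\epsilon^2) \tag{9}
$$

for a smooth field $B$. The map (9) preserves $H_\epsilon$, so $x^\top QB=0$. Iterating it, or its inverse, $\lfloor|\tau|/\epsilon\rfloor$ times is an Euler scheme for $\exp(\tau B)$. This proves claim 2.

Write $L'[v]$ for the derivative of $L$ at the origin in the direction $v$. Integrate the identity $L(\epsilon x)\dot x=0$ over $[0,2\pi]$ and collect the terms of order $\epsilon$:

$$
L_0B=-\int_0^{2\pi}L'[x]\,\dot x\,dt=-\pi\varrho^2\big(L'[X_i]X_j-L'[X_j]X_i\big)(0),
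$$

where $\varrho^2=(h_i^0)^2+(h_j^0)^2$. Differentiating $LX_i=LX_j=0$ shows that the right-hand side equals $\pi\varrho^2L_0[X_i,X_j](0)$. Claim 1 therefore holds with $c=1/(\pi\varrho^2)$. ∎

**Proposition 4.** Suppose that (4) fails. Let (3) be any controller satisfying (P1), and let $U$ be any neighbourhood of the origin. Then there are a damping matrix $R\in\mathcal R(L,\rho)$, a constant $d$ and a periodic, possibly constant, closed-loop solution such that

$$
(x(t),x_c(t),d)\in U\quad\text{and}\quad x(t)\neq0\quad\text{for all }t .
$$

The matrix $R$ can be chosen to have rank at most one and compact support. In particular, the problem has no solution.

*Proof.* We work with the scaled system. Let $\zeta=(x,x_c)$ and $\iota w=(w,0)$. Denote the closed-loop field for $R=0$, $d=0$ by $\Phi_\epsilon$. Then $\Phi_0(\zeta)=\mathcal A\zeta$ with $\mathcal A$ Hurwitz.

Choose $v\neq0$ with $G_0v\in\mathcal V\cap\mathcal K^\star$, and set $d=-\mu v$, where $\mu>0$ is fixed later. In terms of the damping force $w=R\nabla H_\epsilon$, the closed loop is

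$$
\dot\zeta=\Phi_\epsilon(\zeta)+\iota\big(\mu G(\epsilon x)v-w\big). \tag{10}
$$

*Step 1: reduction to a choice of force.* Call $w$ *admissible* at $x$ if

$$
|L(\epsilon x)w|^2<\rho\,\nabla H_\epsilon(x)^\top w. \tag{11}
$$

This condition is open, is convex in $w$, and implies $x\neq0$. It is unchanged when a lossless field is added to $w$. For small $\kappa>0$, the force $\kappa\nabla H_\epsilon$ is admissible wherever it is nonzero.

Suppose that (10) has a solution with admissible force which is either an equilibrium, or is periodic with $x(t)$ an embedded closed curve. Extend the force to a smooth field $w(x)$ that is admissible near this point or curve, and define

$$
R=\chi\,\frac{ww^\top}{\nabla H_\epsilon^\top w},
$$

where the cut-off function $0\leq\chi\leq1$ equals one on the orbit. Then (11) implies (2), and $R\nabla H_\epsilon=w$ on the orbit. It is therefore enough to find such solutions for all small $\epsilon$, with $\mu$ and a bound on $\zeta$ independent of $\epsilon$. Undoing the scaling places them in $U$.

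*Step 2: a state at which the disturbance supplies power.* Write $G_0v=-J_0\eta$ with $G_0^\top\eta=0$. Then $\eta^\top J_0\eta=0$. Since $J_0+J_0^\top\leq0$, it follows that $J_0^\top\eta=-J_0\eta=G_0v$.

Let $\bar\zeta=(\bar x,\bar x_c)=\mathcal A^{-1}\iota\eta$. The first block row of $\mathcal A\bar\zeta=\iota\eta$ reads $J_0Q\bar x+G_0Dk(0)\bar\zeta=\eta$. Multiplication by $\eta^\top$ gives

$$
\bar x^\top QG_0v=|\eta|^2>0. \tag{12}
$$

Suppose first that $L_0G_0v=0$. By (12), for large $\mu$ the force $\mu G_0v+\eta$ is admissible at $\bar x$ when $\epsilon=0$. The implicit function theorem gives $\zeta_\epsilon\to\bar\zeta$ with $\Phi_\epsilon(\zeta_\epsilon)=\iota\eta$. This is an equilibrium of (10) for $w=\mu G(\epsilon x_\epsilon)v+\eta$, which is admissible for small $\epsilon$. Step 1 completes this case.

From now on, let $L_0G_0v\neq0$. If $s=1$, all lossless fields vanish off $\Sigma$ and $\mathcal K^\star=\mathcal K(0)$, which is now excluded. Hence $s\geq2$. Since $r\geq1$, we also have $n\geq3$.

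*Step 3: a reference motion.* Choose $T>0$ so that $2\pi i/T$ is not an eigenvalue of $\partial F/\partial x_c(0)$. Put

$$
x^0(t)=\bar x+\delta_0\big(a_1\cos(2\pi t/T)+a_2\sin(2\pi t/T)\big).
$$

The complement of $\Omega$ is a finite union of subspaces of codimension two. Take $a_1,a_2$ to span a plane complementary to each of them. Then $x^0$ stays in $\Omega$ for all but finitely many $\delta_0>0$. By (12), we can choose such a $\delta_0$ with $x^0(t)^\top QG_0v>0$ for all $t$.

By the choice of $T$ and $\bar\zeta$, the linearised controller has a $T$-periodic response $x_c^0$ to $x^0$. Thus $\zeta^0=(x^0,x_c^0)$ solves

$$
\dot\zeta=\mathcal A\zeta-\iota f(t) \tag{13}
$$

for some $T$-periodic $f$. Apply Lemma 3 with $\xi=G_0v$, and define

$$
\sigma_\alpha(t)=\mu c_\alpha(x^0(t)),\qquad w^1(t,x)=\mu G_0v+f(t)-\sum_\alpha\sigma_\alpha(t)B_\alpha(x).
$$

At $x=x^0(t)$ we have

$$
L_0w^1=L_0f,\qquad x^\top Qw^1=\mu\,x^\top QG_0v+x^\top Qf .
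$$

Since $x^0$ and $f$ do not depend on $\mu$, we can fix $\mu$ so large that $w^1$ is admissible along $x^0$ when $\epsilon=0$.

Let $S$ be a small closed ellipsoid centred at $\zeta^0(0)$, defined by a quadratic Lyapunov function for $\mathcal A$. The motions of (13) that start in $S$ have two properties:

- **(a)** at time $T$ they lie in the interior of $S$;
- **(b)** on $[0,T]$ they stay in the open set of $(t,\zeta)$ where $x\in\Omega$ and $w^1(t,x)$ is admissible.

By compactness, both properties survive small uniform changes of the motions and small changes of $\epsilon$.

*Step 4: realisation by admissible forces.* For $\epsilon=0$ and $w=w^1$, the field (10) is that of (13) plus $\iota\sum_\alpha\sigma_\alpha B_\alpha$. We cancel the extra term through three successive approximations.

First, divide $[0,T]$ into $N$ equal intervals. On each of them follow (10) with $\epsilon=0$ and $w=w^1$. At its end point $t_j$, apply the maps $\exp(-(T/N)\sigma_\alpha(t_j)B_\alpha)$ to $x$ in turn. One such step agrees with the flow of (13) up to $O(N^{-2})$. Hence (a) and (b) hold for some large $N$, which we fix.

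Second, use (10) with $\epsilon>0$, and replace each of these finitely many maps by an $\epsilon$-jump from Lemma 3. Properties (a) and (b) persist for all small $\epsilon$. Fix such an $\epsilon$.

Third, spread the jumps over time. Let $\exp(E_1),\exp(E_2),\dots$ be the successive factors of the jumps at $t_j$. During $[t_j-\delta,t_j]$, first change $w$ from $w^1$ to $\kappa\nabla H_\epsilon$ by smooth convex interpolation. Then apply

$$
w=\kappa\nabla H_\epsilon-\sum_l\beta_l(t)E_l(x),
$$

where the $\beta_l\geq0$ are smooth pulses of integral one with consecutive disjoint supports. Finally, interpolate back to $w^1$.

All terms other than the pulses are bounded, so the effect of this time window tends uniformly to that of the jumps as $\delta\to0$. During the window, $H_\epsilon$ and $x_c$ change by $O(\delta)$. Thus $x$ stays away from zero, and $\zeta$ stays in a ball independent of $\epsilon$. For small $\delta$, the interpolations take place where $w^1$ is admissible. The properties listed after (11) then show that the force is admissible throughout.

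We now have a smooth $T$-periodic force $w(t,x)$ for which the period map of (10) sends $S$ into itself. Brouwer's theorem gives a smooth $T$-periodic solution $(x,x_c)$ with admissible force.

*Step 5: removal of self-intersections.* Any periodic solution of $\dot x_c=F_\epsilon(x,x_c)$ determines a force through the first block row of (10). If the solution is $C^1$-close to the one just found, this force is admissible. It remains to find such a solution whose $x$-component is embedded.

Let $\mathcal A_1$ be the first block row of $\mathcal A$. For a small smooth $T$-periodic function $\psi$, consider

$$
\dot{\tilde x}=\mathcal A_1\tilde\zeta,\qquad
\dot{\tilde x}_c=F_\epsilon(x+\psi+\tilde x,\,x_c+\tilde x_c)-F_\epsilon(x,x_c). \tag{14}
$$

The bound on $\zeta$ is independent of $\epsilon$. For small $\epsilon$, the linearisation of (14) at $\tilde\zeta=0$, $\psi=0$ is therefore uniformly close to $\mathcal A$, and so it is exponentially stable. By the implicit function theorem, (14) has a small periodic solution depending smoothly on $\psi$. Then $x_\psi=x+\psi+\tilde x$ and $x_c+\tilde x_c$ solve the controller equation.

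The derivative of $\psi\mapsto x_\psi$ at zero has the form $\psi\mapsto\psi+\mathcal T\psi$. Variation of constants and the first equation of (14) give

$$
\|\mathcal T\psi\|_{C^1}\leq\text{const}\cdot\|\psi\|_{L^1}.
$$

Values and derivatives of $\psi$ at finitely many points can be prescribed with $\|\psi\|_{L^1}$ arbitrarily small. Hence the derivatives of the maps

$$
\psi\mapsto\dot x_\psi(t),\qquad \psi\mapsto x_\psi(t)-x_\psi(t')\quad(t\neq t'\bmod T)
$$

have dense range in $\mathbb R^n$, and so are onto.

By compactness, a finite-dimensional family of functions $\psi$ makes the first map a submersion for all $t$. Since $n>1$, parametric transversality gives an arbitrarily small $\psi$ for which $\dot x_\psi$ never vanishes.

Restart the argument from this curve. It and all $C^1$-close curves have no double points with $(t,t')$ in a fixed neighbourhood of the diagonal. The remaining pairs form a compact set. Since $n>2$, the same argument applied to the second map removes all double points. The resulting curve is embedded, and Step 1 completes the proof. ∎

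Proposition 4 needs no regularity. For the converse we must produce a function $\phi$ satisfying (5), and this requires a constant rank hypothesis.

**Assumption 5.** Near the origin, one of the following holds:

1. $\hat{\mathcal K}=\mathcal K+[\mathcal K,\mathcal K]$ has constant rank and is involutive;
2. $s\geq3$, $H$ is analytic, and $\mathcal K+\mathcal L$ coincides off $\Sigma$ with an analytic distribution $\hat{\mathcal K}$ of constant rank.

The first case includes every involutive $\mathcal K$, and hence every constant $L$.

**Proposition 6.** Under Assumption 5, the problem is solvable if and only if (4) holds. It is then solved by a controller (6) of order $m+\nu$. In particular, solvability does not depend on $\rho$.

*Proof.* Necessity is Proposition 4. For sufficiency, note that in both cases $\mathcal K\subset\hat{\mathcal K}$ and $\hat{\mathcal K}(0)\subset\mathcal K^\star$. We construct $\phi$ with $\phi(0)=0$, $D\phi=AL+b\nabla H^\top$ and $\ker D\phi(0)=\hat{\mathcal K}(0)$. Then (4) gives (5), and composition with a linear map reduces the number of components of $\phi$ to $\nu$.

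In case 1, the Frobenius theorem gives $\phi$ with $\ker D\phi=\hat{\mathcal K}\supset\ker L$. Hence $D\phi=AL$.

In case 2 we use the following theorem of Malgrange (1977). Let $\alpha=(\alpha_1,\dots,\alpha_l)$ be germs of holomorphic one-forms at $0\in\mathbb C^n$ such that $d\alpha_i\wedge\alpha_1\wedge\dots\wedge\alpha_l=0$ for all $i$. If the zero set of $\alpha_1\wedge\dots\wedge\alpha_l$ has codimension at least three, then $\alpha=g\,df$ for a holomorphic map $f$ into $\mathbb C^l$ and an invertible holomorphic matrix $g$.

Let $\omega$ be an analytic frame of the annihilator of $\hat{\mathcal K}$, and take $\alpha=(\omega,dH)$. Off $\Sigma$, the kernel of $\alpha$ is $(\mathcal K+\mathcal L)\cap\ker dH=\mathcal L$. This has constant rank and is spanned by a Lie algebra, so it is involutive. The integrability identities therefore hold off $\Sigma$, and by analyticity they hold for the complexification.

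The wedge product vanishes exactly where $dH$ annihilates $\hat{\mathcal K}$. Since $Q>0$, this set is defined by $\operatorname{rank}\hat{\mathcal K}\geq3$ functions with independent differentials. Malgrange's theorem thus applies.

After an affine change of $f$, we may assume $f(0)=0$ and $g(0)=I$. On real points, $d\operatorname{Re}f=\operatorname{Re}(g^{-1})\alpha$. Let $\phi$ consist of all components of $\operatorname{Re}f$ except the last. Then $d\phi(0)=\omega(0)$, and $d\phi$ is a combination of $\omega$ and $dH$. Finally, $\omega$ annihilates $\mathcal K$, so it is a combination of the rows of $L$. ∎

We can now say how many directions must be bounded. Neither of the following corollaries assumes Assumption 5.

**Corollary 7.** The least $r$ for which some $L$ makes the problem solvable is $\nu$. For the plants of Section 3,

$$
\nu=\dim\ker J_{uu}(0),
$$

and it suffices to bound $Z^\top R_{aa}Z$, where the columns of $Z$ form a basis of $J_{au}(0)\ker J_{uu}(0)$. For these plants, the bound can be dropped altogether if and only if $J_{uu}(0)$ is nonsingular.

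*Proof.* If $r<\nu$, then $\mathcal K(0)$ meets $\mathcal V$ nontrivially, and Proposition 4 applies. Conversely, let $L$ be constant with rows forming a basis of $\mathcal V$. Then $\phi=Lx$ satisfies (5).

For $G=[I_m\ \ 0]^\top$, the definition gives $\mathcal V=\big(J_{au}(0)\ker J_{uu}(0)\big)\times\{0\}$. Detectability implies $\ker J_0\cap\ker G_0^\top=\{0\}$, so $J_{au}(0)$ is injective on $\ker J_{uu}(0)$. ∎

When the directions vary with the state, counting them is no longer enough.

**Corollary 8.** Let $\nu\geq1$.

1. Suppose that $r=\nu$ and that $\mathcal K+[\mathcal K,\mathcal K]$ has constant rank near the origin. The problem is solvable if and only if $\mathcal V\cap\mathcal K(0)=\{0\}$ and $\mathcal K$ is involutive near the origin.
2. If $r=n-1$, the problem is solvable if and only if $X_1(0)\notin\mathcal V$. This is an open and dense condition.
3. If $r\leq n-3$, there is a residual set of frames $(X_1,\dots,X_s)$, in the $C^\infty$ topology on a small ball, for which the problem is unsolvable for every $\rho>0$.

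*Proof.* For claim 1, the involutive case follows from Proposition 6, since then $\mathcal K^\star=\mathcal K(0)$. Otherwise, constant rank implies that some $[X_i,X_j](0)$ lies outside $\mathcal K(0)$. Hence $\dim\mathcal K^\star>n-\nu$, and (4) fails.

For claim 2, a line field is involutive, so Proposition 6 applies with $\mathcal K^\star=\mathcal K(0)$. The condition is open and dense because $\nu\leq n-m<n$.

For claim 3, take a ball in which $\nabla H$ vanishes only at the origin. We allow all frames, since normalisation does not change $\mathcal K$. Where $h_1\neq0$, the fields $E_j=X_j-(h_j/h_1)X_1$, $j=2,3$, are lossless, and $E_2\neq0$. Consider the vectors

$$
\operatorname{ad}_{E_2}^{\,i}E_3(x)\in\ker dH(x),\qquad 0\leq i\leq2n. \tag{15}
$$

Choose local coordinates in which $E_2$ is a coordinate field and $H$ is another coordinate. The vectors (15) are then the successive derivatives of $E_3$ along a line. For fixed $X_1$ and $X_2$, they depend linearly on the $2n$-jet of $X_3$. They can take arbitrary values, because $E_3=X_3$ whenever $X_3$ is tangent to the level sets of $H$.

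Thus (15) defines a submersion from jets of frames to $(n-1)\times(2n+1)$ matrices. The rank-deficient matrices form a finite union of manifolds of codimension at least $n+3$. By Thom's transversality theorem, a residual set of frames avoids them at every point where $h_1\neq0$.

Repeat this for the other indices. For a residual set of frames we obtain $\mathcal L=\ker dH$, and hence $\mathcal K+\mathcal L=\mathbb R^n$, at every point off $\Sigma$. Then $\mathcal K^\star=\mathbb R^n$, and Proposition 4 applies. ∎

For a state-dependent input matrix, the direct analogue of a bound on $R_{aa}$ is $G^\top RG\leq\rho I$. If $\nu=m$ and the rank condition of claim 1 holds, this bound permits integral action exactly when $\ker G^\top$ is involutive. The columns of $G$ need not span an involutive distribution.

## 5. 2-degree of freedom manipulator

Consider the energy-shaped planar manipulator used by Ferguson et al. (2018), with the target configuration moved to $q=0$. With $x=(p,q)\in\mathbb R^4$, its data are

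$$
H=\tfrac12p^\top M^{-1}(q)p+\tfrac12q^\top K_pq,\qquad
J=\begin{bmatrix}-K_d&-I_2\\ I_2&0\end{bmatrix},\qquad
G=\begin{bmatrix}I_2\\0\end{bmatrix},
$$

where $M$, $K_p$ and $K_d$ are positive definite. Assumption 1 holds, and $\mathcal V=\operatorname{im}G$. By Corollary 7, the damping must be bounded in at least two directions. We write the two rows of $L$ as one-forms $\omega_1$ and $dp_2$, and compare three choices of $\omega_1$.

If $\omega_1=dp_1$, then (2) is a bound on $R_{aa}$. The function $\phi=p$ satisfies (5), and the problem is solvable for every $\rho$.

If $\omega_1=dp_1+\theta q_1\,dq_2$, then $\mathcal K$ is spanned by $\partial_{q_1}$ and $\partial_{q_2}-\theta q_1\partial_{p_1}$. Their bracket is $-\theta\partial_{p_1}$, which lies in $\mathcal V$. By Proposition 4, no controller (3) solves the problem for any $\theta\neq0$ and any $\rho>0$. Yet this $L$ agrees with the first choice at the target, and converges to it with all derivatives as $\theta\to0$.

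If $\omega_1=dp_1+\theta H\,dq_2$, the corresponding bracket is $-\theta(\partial H/\partial q_1)\partial_{p_1}$. For $\theta\neq0$, the distribution $\mathcal K$ is therefore not involutive on any neighbourhood of the origin. Nevertheless,

$$
\phi=(p_1+\theta Hq_2,\ p_2)
$$

satisfies (5), because $d\phi_1=\omega_1+\theta q_2\,dH$. The problem is solvable for all $\theta$ and $\rho$. Thus the rank condition in claim 1 of Corollary 8 cannot be removed, and integrability is needed only modulo $dH$.

As in the general model of Ferguson et al. (2018), $R$ is allowed to act on the whole state here. The negative statements do not cover the smaller class in which friction is known to act on the momenta alone.

## 6. Conclusion

For smooth time-invariant controllers that stabilise the nominal plant exponentially, we have shown that condition (4) is necessary for integral action with a damping-independent region of convergence. Under Assumption 5 it is also sufficient. The bound on the actuated block in Ferguson et al. (2018) can locally be reduced to $\nu$ directions and no further. When some bound is needed, the choice of directions matters as much as their number: $\nu$ suitable constant directions suffice, while $n-3$ generic ones do not.

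We have not decided whether (4) is sufficient without Assumption 5. In particular, generic bounds with $r=n-2$ are not settled in general. Time-varying controllers, discontinuous controllers and controllers that violate (P1) lie outside the impossibility result.
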